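# Exact Representer Theory for Entire Training Runs: Three Inputs Suffice to Steer a Deep Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient training of a kernel model on $N$ inputs stays in an $N$-dimensional space, whatever the labels, the loss or the order of the examples. This paper determines the corresponding set for finite neural networks. We allow any depth, widths and hidden topology, and a class of analytic activations that includes tanh, sigmoid, softplus, SiLU and GELU. We prove that three or more generic training inputs impose just one constraint: updates of the first layer lie in the span of the inputs. From almost every initialization, almost every network satisfying this constraint is reached exactly by arbitrarily small gradient steps. Two inputs already exclude every other conservation law.

As applications, once three mislabelled duplicates are added to a training set, the order of the examples alone can steer stochastic gradient descent arbitrarily close to any such network, and gradient descent with label noise is irreducible at every learning rate. For tanh and sigmoid networks we also find the exact dimension reached after each step. The mechanism is that training on one input sweeps a second input along a line of virtual inputs.

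## 1 Introduction

Kernel methods owe much of their tractability to the representer theorem [1]. In its dynamic form, it says that gradient training on $x_1,\dots,x_N$ changes the model by a combination of the $N$ functions $K(\cdot,x_i)$. This holds for all labels, losses, step sizes and sample orders. The neural tangent kernel [2] carries the statement over to infinitely wide networks. Path kernels [3, 4] apply at finite width, but are known only after training.

Shilton, Gupta, Rana and Venkatesh [5] give a representer expansion with $N$ coefficients for one gradient step of a finite layerwise network. Their kernel depends on the step itself, an effect they call *kernel warping*. They propose extending the theory to arbitrary topologies and to gradient flow. Behind this program lies a basic question: **once warping accumulates over many steps, how much do the training inputs constrain the network?** One might hope that all outcomes lie on a manifold whose dimension is controlled by $N$ and the depth, but not by the width.

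We answer this question with three results.

1. **Global reachability.** With three or more generic inputs, the outcomes fill almost all of the affine space allowed by the first layer (Theorem 1). If the inputs affinely span the input space, almost every network of the given architecture is an outcome.
2. **Local model.** In any analytic model with a dense first layer and a nondegenerate Hessian in that layer, two generic inputs generate at least as many directions as the gradients at a whole line of inputs (Theorem 5). For our networks these are all the available directions (Proposition 6).
3. **Exact number of coefficients.** For tanh and sigmoid networks, each step adds exactly $N$ dimensions until the available dimensions are exhausted (Theorem 7).

We also give consequences for conservation laws, sample order and label noise.

### 1.1 Notation

Inputs are $x\in\mathbb R^n$ with $n\ge1$, and $\tilde x=(1,x)$. Analytic means real-analytic, and "almost every" refers to Lebesgue measure. A *hypersurface* is a connected embedded analytic submanifold of codimension one, not necessarily closed. The bracket of vector fields is $[U,V]=(DV)U-(DU)V$, and $\mathrm{ad}_UV=[U,V]$. The *iterated brackets* of a family include the fields themselves.

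## 2 Setting and Assumptions

As in [5], a network is a directed acyclic graph. Its nodes $0,\dots,D-1$, with $D\ge2$, are listed in topological order, and node $j$ holds $H^{[j]}\ge1$ neurons. Only node $0$ reads the input. Node $D-1$ is a single output neuron, and every node lies on a directed path from $0$ to $D-1$.

For neurons $v,u$, write $v\to u$ if an edge runs from the node of $v$ to that of $u$, and $v<u$ if the node of $v$ comes earlier. The pre-activations are

$$
z_v=\langle w_v,\tilde x\rangle\ \ \text{in node }0,\qquad
z_u=b_u+\sum_{v\to u}w_{uv}\,\tau(z_v)+\sum_{v<u}c_{uv}z_v\ \ \text{elsewhere}. \tag{1}
$$

The network function $f(x;\Theta)$ is the pre-activation of the output. The $c_{uv}$ are arbitrary fixed skip weights, none of which enters the output. A chain with $c=0$ is a feedforward network, and identity blocks in $c$ give a residual network.

**Assumption A.** The activation $\tau$ is analytic on $\mathbb R$. It satisfies no equation $a\tau+q_1\tau'=q_0$ with $a$ constant, $q_0,q_1$ polynomials and $(a,q_1)\ne(0,0)$.

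This holds for tanh, the logistic sigmoid, softplus, SiLU and GELU (Appendix A).

Put $H=H^{[0]}$ and write $\Theta=(W,\vartheta)\in\mathbb R^P$. Here $W$ has rows $w_v$, and $\vartheta\in\mathbb R^p$ collects the remaining parameters. Then

$$
f(x;\Theta)=G(W\tilde x,\vartheta) \tag{2}
$$

for an analytic function $G(z,\vartheta)$ that does not depend on $n$. Training inputs $X=(x_1,\dots,x_N)$ define vector fields

$$
V_i(\Theta)=\nabla_\Theta f(x_i;\Theta)=\big(G_z\,\tilde x_i^{\mathsf T},\ G_\vartheta\big),
$$

with the derivatives of $G$ evaluated at $(W\tilde x_i,\vartheta)$. Every unregularized step of gradient descent or stochastic gradient descent (SGD) has the form

$$
\Theta_{t+1}=\Theta_t+\sum_{i=1}^N\alpha_{t,i}V_i(\Theta_t). \tag{3}
$$

Conversely, every choice of coefficients occurs. For the squared loss and learning rate $\eta$, take the labels $f(x_i;\Theta_t)+\alpha_{t,i}/\eta$.

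Each $V_i$ takes values in

$$
\mathbb W_X=\{(\Lambda,\ell):\text{ the rows of }\Lambda\text{ lie in }\mathrm{span}(\tilde x_1,\dots,\tilde x_N),\ \ell\in\mathbb R^p\}.
$$

For almost every $X$ this space has dimension $P_X=p+H\min(N,n+1)$. Training stays in the *slice* $\mathbb L=\Theta_0+\mathbb W_X$. This is the classical representer theorem for the first layer, and it places no restriction on the other layers.

### 2.1 Related Work: Conservation Laws, Orbits and Control

The study of gradient training through Lie brackets is not new. Li, Wang, Lee and Arora [6] show that commuting gradients reduce training to mirror descent. Marcotte, Gribonval and Peyré [7] use brackets to count the conservation laws that hold for all data.

The closest work is by Zhao, Luo and Zhang [8]. They identify invariant manifolds with unions of orbits of the gradient fields and classify them for two-layer networks, with *all* inputs available. Proposition H.2 of [9] shows that some finite set of inputs, depending on the model, already has no further conservation laws. The effects of finite steps and sample order on conservation laws are studied in [10]. Identifiability and Jacobian rank for tanh networks are studied in [11, 12]. Here the number of inputs is two or three however large the network is, so almost all directions must come from brackets.

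Controllability has also been used to analyze label noise in diagonal linear networks [13] and interpolation by neural ODEs [14]. In the latter, the weights are the controls and the data are the state, which is the reverse of our setting. Shumailov et al. [15] show experimentally that sample order can be used to attack SGD.

## 3 Global Reachability

Let $\mathcal O_X$ be the set of $\Theta$ at which the iterated brackets of $V_1,\dots,V_N$ span $\mathbb W_X$. Our main result is the following.

**Theorem 1.** *Consider any network (1) satisfying Assumption A. The following hold for almost every $X\in(\mathbb R^n)^N$.*

*(i) If $N\ge2$, then $\mathcal O_X$ is open and has full measure in every slice.*

*(ii) If $N\ge3$, then any two points of $\mathcal O_X$ in the same slice are joined by finitely many integral curves of the fields $\pm V_i$. For every $\varepsilon>0$, each can also be reached exactly from the other by finitely many steps (3) with all $|\alpha_{t,i}|\le\varepsilon$.*

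The proof is in Appendix D. Part (i) leaves open the possibility of invariant walls that divide a slice into chambers. With three inputs, such a wall would have to obstruct every pair of inputs. It could then depend on none of them, and we show that no data-independent wall exists.

Some hypotheses are necessary. For $N=1$ the orbits are curves. For one hidden tanh layer with output weights $a_v$ and pairwise orthogonal $\tilde x_i$, every $V_i$ conserves

$$
a_v^2-\sum_i\cosh^2 z_v(x_i)\big/\|\tilde x_i\|^2 ,
$$

so "almost every $X$" cannot be replaced by "every $X$". For one hidden layer with $\tau=\exp$ and biases $b_v$, the quantity $a_v^2-2b_v$ is conserved for all data.

### 3.1 Implication: No Representer Theorem Beyond the First Layer

**Corollary 2.** *For almost every $X$:*

*(a) Let $N\ge2$. If a $C^1$ function $C$ on an open set satisfies $\langle\nabla C,V_i\rangle=0$ for all $i$, then $C$ is locally constant on slices.*

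*(b) Let $N\ge3$, $\Theta_0\in\mathcal O_X$ and $\varepsilon>0$. Suppose a set of functions is closed under pointwise limits and contains every outcome of (3) with $|\alpha_{t,i}|\le\varepsilon$. Then it contains $f(\cdot;\Theta)$ for every $\Theta\in\mathbb L$.*

For $N\ge\max(3,n+1)$, a representer theory as general as the kernel one must therefore include every network of the architecture.

### 3.2 Application: Steering by Sample Order

Theorem 1 lets the coefficients vary freely. In the next result the labels and the learning rate are fixed, and only the sequence of examples is chosen.

**Theorem 3.** *Let $N\ge3$. For almost every $X$, assign arbitrary labels $y_i\in\{\pm1\}$ and add the three examples $(x_i,-y_i)$, $i\le3$. Let $\Theta_0\in\mathcal O_X$, $\Theta_*\in\mathbb L$ and $\varepsilon>0$. For every sufficiently small constant learning rate, some finite sequence of examples, with repetitions, takes single-example SGD on the logistic loss from $\Theta_0$ to within $\varepsilon$ of $\Theta_*$.*

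In particular, SGD with uniform sampling does so with positive probability.

### 3.3 Application: Label Noise

Gradient descent with label noise [16] is (3) with

$$
\alpha_{t,i}=\eta\big(y_i+\sigma\xi_{t,i}-f(x_i;\Theta_t)\big),
$$

where the $\xi_{t,i}$ are independent standard Gaussians. The noise in each step has rank at most $N$.

**Theorem 4.** *Let $N\ge3$. For almost every $X$, all labels and all $\eta,\sigma>0$, this Markov chain, started in $\mathcal O_X$, visits each positive-measure subset of its slice with positive probability. On each slice it has at most one absolutely continuous stationary distribution.*

For the corresponding diffusion, whose noise term is a multiple of $\sum_iV_i\,dB_i$, Theorem 1(i) verifies Hörmander's condition [17] on $\mathcal O_X\cap\mathbb L$.

## 4 Local Model: A Line of Virtual Inputs

In this section $G$ may be any analytic function on $\mathbb R^H\times\mathbb R^p$. Its *scalar-input model* is $s\mapsto G(b+sw,\vartheta)$, with $2H+p$ parameters $(b,w,\vartheta)$. The *corank* at a parameter is the dimension of the space of linear relations among the $2H+p$ partial derivatives, regarded as functions of $s$.

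**Theorem 5.** *Suppose that $\det G_{zz}\not\equiv0$ and that the scalar-input model has corank $k$ at some parameter. Then, for the model (2) and almost every $(\Theta,x_1,x_2)$, the vectors $\mathrm{ad}_{V_1}^{\,j}V_2(\Theta)$, $j\ge0$, span a subspace of $\mathbb W_{(x_1,x_2)}$ of codimension at most $k$.*

See Appendix B for the proof. Intuitively, training on $x_1$ moves the first-layer response to $x_2$ at a speed proportional to $\langle\tilde x_1,\tilde x_2\rangle$. When this number is large, the response traverses a line before the rest of the network has moved. The single input $x_2$ then acts as a continuum of inputs. Since rank is an analytic condition, the conclusion extends to almost all pairs, including those in the unit ball.

The properties of networks that we need are as follows (Appendix C).

**Proposition 6.** *Every network (1) satisfying Assumption A has these properties.*

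*(a) $\det G_{zz}\not\equiv0$.*

*(b) For every $n\ge1$ and almost every $\Theta$, the $P$ functions $x\mapsto\partial f(x;\Theta)/\partial\Theta_k$ are linearly independent.*

*(c) No hypersurface in $\mathbb R^P$ is everywhere tangent to $\nabla_\Theta f(x;\cdot)$ for all $x\in\mathbb R^n$.*

Theorem 1 uses nothing else about the architecture, so it holds for any analytic model (2) with these properties.

## 5 Exact Number of Coefficients

One step has $N$ coefficients, as in [5]. In a kernel model, the $NT$ coefficients of $T$ steps collapse to $N$ sums. In a finite network there is no such collapse.

**Theorem 7.** *Let $\tau$ be tanh or the logistic sigmoid, and let $c=0$. For all $N,T\ge1$ and almost every $(\Theta_0,X,\alpha)$,*

$$
\operatorname{rank}\frac{\partial\Theta_T}{\partial\alpha}=\min(NT,P_X).
$$

Thus, for almost every $(\Theta_0,X)$, the reachable set first has interior in its slice at step $\lceil P_X/N\rceil$. This includes $N=1$, where the growth is caused entirely by the finite step size.

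The proof is in Appendix E. It uses the Ax–Schanuel theorem [18], which has also been applied to attention networks in [19].

## 6 Conclusions and Future Directions

For the networks considered here, the span of the training inputs is the only constraint that holds over all gradient training runs. The restrictions that kernel models impose on later layers do not survive accumulated warping. Any stronger description of trained networks must use the particular labels, loss, sampling rule or training time.

Theorem 1 gives no bound on the time needed to reach a target, so it is consistent with kernel approximations over bounded horizons. Quantifying that time is the natural next problem. We also leave open whether two inputs suffice in Theorem 1(ii). ReLU networks, which have additional conservation laws and inactive neurons, are not covered.

## Appendix A. Preliminaries

### A.1 Standard Results

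We use the following facts.

- **Chow–Rashevskii [20, 21].** Suppose the iterated brackets of smooth fields span every tangent space of a connected manifold. For any points $a,b$, there are a composition of flows $\Phi(t)=e^{t_KV_{i_K}}\cdots e^{t_1V_{i_1}}a$ and $t^*\in\mathbb R^K$ such that $\Phi(t^*)=b$ and $D\Phi(t^*)$ is onto.
- **Krener [20].** Under the same hypothesis, the set reachable from a point using nonnegative times lies in the closure of its own interior.
- **Nagano [20].** For analytic fields, the dimension spanned by the iterated brackets is constant along their integral curves.
- **Nagumo [22].** A closed set $A$ is forward invariant under a smooth field $V$ if $\operatorname{dist}(a+tV(a),A)=o(t)$ as $t\downarrow0$, for every $a\in A$.
- **Analytic sets [23].** An analytic set is a countable union of connected analytic submanifolds. A nonzero analytic function on a connected analytic manifold has a null zero set.

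We will also use an elementary observation several times.

**Lemma 8.** *Let $Q\not\equiv0$ be analytic on $\mathbb R^d$ and independent of some coordinate. If $Q$ vanishes on a hypersurface $Z$, then $Z$ is locally invariant under translation in that coordinate.*

*Proof.* If the coordinate direction were transverse to $Z$ somewhere, translating $Z$ would sweep out an open set on which $Q=0$. So it is tangent everywhere, and its flow locally preserves $Z$. ∎

### A.2 Activation Functions

A solution of $a\tau+q_1\tau'=q_0$ with $(a,q_1)\neq(0,0)$ is a polynomial if $q_1=0$. Otherwise it continues analytically along every complex path avoiding the finitely many zeros of $q_1$. Assumption A therefore holds whenever $\tau'$ is meromorphic with infinitely many poles. This covers tanh, sigmoid, softplus and SiLU.

For GELU, $\tau(z)=z\Psi(z)$ with $\Psi$ the Gaussian distribution function, and the equation reads

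$$
(az+q_1)\Psi+zq_1\Psi'=q_0 .
$$

Letting $z\to-\infty$ gives $q_0=0$. Letting $z\to+\infty$ then gives $az+q_1=0$. Hence $q_1=0$ and $a=0$.

## Appendix B. Proof of Theorem 5

The corank is at most $k$ outside the zero set of a nonzero analytic determinant. The map

$$
(\zeta_1,\zeta_2,\vartheta)\mapsto(b,w,\vartheta)=\big(\zeta_2,\ G_z(\zeta_1,\vartheta),\ \vartheta\big)
$$

is a local diffeomorphism wherever $G_{zz}(\zeta_1,\vartheta)$ is invertible. We may therefore fix $(\zeta_1,\zeta_2,\vartheta)$ such that this Hessian is invertible and the corank at $(b,w,\vartheta)$ is at most $k$.

Fix $x_1\ne0$ and put $x_2=rx_1$ with $r>1$. Then $\tilde x_1,\tilde x_2$ are independent, and $\rho=\langle\tilde x_1,\tilde x_2\rangle\to\infty$ as $r\to\infty$. Choose $W$ with $W\tilde x_i=\zeta_i$. It suffices to prove the conclusion at $\Theta=(W,\vartheta)$ for one value of $r$. Some minor of size $2H+p-k$ is then a nonzero analytic function of $(\Theta,x_1,x_2)$.

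Identify $\lambda=(\Lambda,\ell)\in\mathbb W_{(x_1,x_2)}$ with the triple $(\mu_1,\mu_2,\ell)$, where $\mu_i=\Lambda\tilde x_i$. Suppose $\lambda$ is orthogonal to every $\mathrm{ad}_{V_1}^{\,j}V_2(\Theta)$. Starting from $(\Theta,\lambda)$, solve

$$
\dot\Theta=V_1(\Theta),\qquad \dot\lambda=-\nabla_\Theta^2f(x_1;\Theta)\,\lambda .
$$

For every field $U$ we have $\frac{d}{dt}\langle\lambda,U\rangle=\langle\lambda,[V_1,U]\rangle$. All derivatives of $\langle\lambda,V_2\rangle$ therefore vanish at $t=0$, and analyticity gives

$$
\big\langle\mu_2(t),G_z(\zeta_2(t),\vartheta(t))\big\rangle+\big\langle\ell(t),G_\vartheta(\zeta_2(t),\vartheta(t))\big\rangle=0. \tag{4}
$$

Put $\kappa=G_{zz}\mu_1+G_{z\vartheta}\ell$. With all derivatives of $G$ evaluated at $(\zeta_1,\vartheta)$, the equations of motion are

$$
\dot\zeta_1=\|\tilde x_1\|^2G_z,\quad \dot\vartheta=G_\vartheta,\quad \dot\mu_1=-\|\tilde x_1\|^2\kappa,\quad \dot\ell=-G_{\vartheta z}\mu_1-G_{\vartheta\vartheta}\ell, \tag{5}
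$$

$$
\dot\zeta_2=\rho\,G_z,\qquad \dot\mu_2=-\rho\,\kappa. \tag{6}
$$

System (5) is closed, linear in $(\mu_1,\ell)$ and independent of $r$. The solutions thus exist on a time interval independent of $r$ and $\lambda$.

Suppose the conclusion fails for every $r$. For each $r$ choose $k+1$ orthonormal triples as above, and pass to a sequence $r\to\infty$ along which they converge. Let $(\mu_1,\mu_2,\ell)$ be one of the limits, and let $\kappa$ be the corresponding initial value. Fix $s\in\mathbb R$ and set $t=s/\rho$. By (5) and (6),

$$
\vartheta(t)\to\vartheta,\qquad \ell(t)\to\ell,\qquad \zeta_2(t)\to b+sw,\qquad \mu_2(t)\to\mu_2-s\kappa .
$$

Hence (4) gives

$$
\langle\mu_2-s\kappa,\ G_z(b+sw,\vartheta)\rangle+\langle\ell,\ G_\vartheta(b+sw,\vartheta)\rangle=0\qquad\text{for all }s.
$$

This says that $(\mu_2,-\kappa,\ell)$ is a relation among the partial derivatives of the scalar-input model. The map $(\mu_1,\mu_2,\ell)\mapsto(\mu_2,-\kappa,\ell)$ is injective because $G_{zz}$ is invertible. We obtain $k+1$ independent relations, a contradiction. ∎

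## Appendix C. Proof of Proposition 6

### C.1 Part (a)

Regard each pre-activation as a function of the first-layer vector $z\in\mathbb R^H$. For $u$ in node $1$, the Hessian of $z_u$ is $\operatorname{diag}(w_{uv}\tau''(z_v))$. This is invertible for some choice of $z$ and weights.

Suppose that, for a hidden neuron $u$, the function $z_u$ has invertible Hessian $A$ and gradient $g$ at some point. Neither depends on $b_u$. With $\gamma=g^{\mathsf T}A^{-1}g$, the Hessian of $\tau(z_u)$ has determinant

$$
\det A\cdot\tau'(z_u)^{H-1}\big(\tau'(z_u)+\gamma\tau''(z_u)\big).
$$

By Assumption A, neither $\tau$ nor $\tau+\gamma\tau'$ is constant. So this determinant is nonzero for some $b_u$. If $u\to u'$, taking $w_{u'u}$ large then makes the Hessian of $z_{u'}$ invertible. Following a path to the output proves (a). ∎

### C.2 Separating a Node from Its Predecessors

**Lemma 9.** *Let $U$ be a finite-dimensional space of analytic functions on $\mathbb R^n$. Let $g,h$ be analytic, with $g$ nonconstant. There are $w,b\in\mathbb R$ such that $\zeta=wg+h+b$ has the following property: if $a\tau(\zeta)+m\tau'(\zeta)\in U$ with $a\in\mathbb R$ and $m\in U$, then $a=0$ and $m=0$.*

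*Proof.* Choose $x^*$ with $\nabla g(x^*)\ne0$. Filtering $U$ by order of vanishing at $x^*$ gives a basis $u_i$ whose lowest-order homogeneous Taylor parts $\pi_i$, of degrees $r_i$, are linearly independent. Take

$$
\zeta=\varepsilon^{-1}\big(g-g(x^*)\big)+h-h(x^*),
$$

and substitute $x=x^*+\varepsilon\xi$. As $\varepsilon\to0$, we have $\zeta\to s(\xi)=\langle\nabla g(x^*),\xi\rangle$. The functions

$$
\tau(\zeta),\qquad \varepsilon^{-r_i}u_i\,\tau'(\zeta),\qquad \varepsilon^{-r_i}u_i
$$

converge pointwise to $\tau(s)$, $\pi_i\tau'(s)$ and $\pi_i$.

These limits are linearly independent. Indeed, restrict a relation $a\tau(s)+q_1\tau'(s)=q_0$ to any line parallel to $\nabla g(x^*)$. Assumption A gives $a=0$ and $q_1=q_0=0$ on that line. Independence is witnessed by a determinant of point evaluations, so it also holds for small $\varepsilon$. ∎

For every neuron $v$,

$$
\nabla_xz_v\not\equiv0\quad\text{on }\mathbb R^n\times\mathbb R^P. \tag{7}
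$$

This follows by induction, since for $v\to u$ the coefficient of $w_{uv}$ in $\nabla_xz_u$ is $\tau'(z_v)\nabla_xz_v$.

For a hidden node $j$, let $M_j(\Theta)$ be the span of the following finite list of functions of $x$:

- the coordinates of $\tilde x$;
- for each neuron $v$ in an earlier node, the function $\tau(z_v)$ and all first derivatives of $z_v$ and $\tau(z_v)$ with respect to $\Theta$.

Call node $j$ *separated* at $\Theta$ if

$$
\sum_{v\in\text{node }j}\big(a_v\tau(z_v)+m_v\tau'(z_v)\big)\in M_j,\qquad a_v\in\mathbb R,\ m_v\in M_j,
$$

forces all $a_v$ and $m_v$ to vanish.

**Lemma 10.** *There is a nonzero analytic function $Q_j$, depending only on the parameters of nodes $0,\dots,j$, such that node $j$ is separated wherever $Q_j\neq0$.*

Here the parameters of a node are its biases and incoming weights.

*Proof.* Let $d=\max_\Theta\dim M_j$. Enlarge the list spanning $M_j$ by adding, for each $v$ in node $j$, the function $\tau(z_v)$ and the products of $\tau'(z_v)$ with the original list. The enlarged list has rank at most $d+H^{[j]}(d+1)$, and equality implies separation.

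Choose the parameters of earlier nodes so that $\dim M_j=d$ and their pre-activations are nonconstant in $x$. Both conditions hold almost everywhere, the second by (7).

Now choose the neurons of node $j$ one at a time by Lemma 9. Let $U$ be the span of $M_j$ and the functions already added. Let $g$ be the output of one neuron feeding node $j$, or an input coordinate if $j=0$. Let $h$ be the skip term, and set the other incoming weights to zero. Each neuron raises the rank by $d+1$, so equality is attained. Take for $Q_j$ a determinant of point evaluations that witnesses it. ∎

### C.3 Part (b)

Fix $\Theta$ with all $Q_j$ and all $w_{uv}$ nonzero. Let a dot denote the derivative in a direction $\nu\in\mathbb R^P$, and suppose $\dot f=0$ for all $x$. We prove the following by descending induction on $j$:

$$
\dot z_v=0\ \text{ and }\ \dot w_{uv}=0\qquad\text{for all }v\text{ in nodes}\ge j\text{ and all }u\text{ with }v\to u. \tag{8}
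$$

For $j=D-1$ this is the hypothesis $\dot f=0$. Assume it for $j+1$.

For $v$ in node $j$, differentiating (1) shows that $\dot z_v\in M_j$. Let $u$ be any neuron fed by node $j$. In $\dot z_u$, the terms from nodes after $j$ vanish by the induction hypothesis. The bias term, the remaining skip terms and the terms from earlier nodes lie in $M_j$. Since $\dot z_u=0$,

$$
\sum_{v\in\text{node }j}\big(\dot w_{uv}\,\tau(z_v)+w_{uv}\dot z_v\,\tau'(z_v)\big)\in M_j .
$$

Separation gives (8) for $j$.

At $j=0$, all $\dot z_v$ and $\dot w_{uv}$ vanish. Equation (1) then gives $\dot b_u=0$ and $\dot w_v=0$. Thus $\nu=0$. ∎

### C.4 Part (c)

Suppose $Z$ is such a hypersurface. After shrinking $Z$, choose an analytic unit normal $\nu$. With dots denoting derivatives in the direction $\nu$, we have $\dot f=0$ on $\mathbb R^n\times Z$.

First suppose that some $w_{uv}$ vanishes identically on $Z$. Then $Z$ is open in the hyperplane $\{w_{uv}=0\}$, and by analyticity $\partial f/\partial w_{uv}$ vanishes on that whole hyperplane. For fixed $x$, this derivative depends on $(b_u,w_{uv})$ only through $b_u+w_{uv}\tau(z_v)$. It therefore vanishes everywhere, contradicting (b).

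So no $w_{uv}$ vanishes identically on $Z$. We prove (8) at all points of $Z$ by descending induction. If $Q_j\not\equiv0$ on $Z$, the step in C.3 works on a dense subset of $Z$, and hence everywhere by continuity.

Suppose instead that $Q_j\equiv0$ on $Z$. By Lemma 8, $Z$ is locally invariant under translation in the parameters of nodes after $j$. So $\nu$ has no components in those parameters and is locally independent of them. In particular $\dot w_{uv}=0$ whenever $v$ is in node $j$ and $v\to u$. Differentiating the identity $\dot z_u=0$ along $Z$ with respect to $w_{uv}$ gives

$$
\tau'(z_v)\,\dot z_v=0\quad\text{on }\mathbb R^n\times Z.
$$

If the first factor vanished identically, $z_v$ would be constant on $\mathbb R^n\times Z$, and $\nabla_xz_v$ would vanish there. Now $\nabla_xz_v$ does not depend on the bias of $v$. By (7) and Lemma 8, that bias direction would be tangent to $Z$. This is impossible, since $z_v$ has derivative one in that direction. Hence $\dot z_v=0$, which completes the induction.

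As in C.3 we conclude that $\nu=0$, a contradiction. ∎

## Appendix D. Proofs for Section 3

### D.1 Proof of Theorem 1

Let $\mathcal U$ be the set of $X$ for which the inputs are distinct, all $\langle\tilde x_i,\tilde x_j\rangle$ are nonzero, and the $\tilde x_i$ have rank $\min(N,n+1)$. It is open and has full measure.

Proposition 6(a), and 6(b) with $n=1$, allow us to apply Theorem 5 with $k=0$. This gives a nonzero analytic minor $R(\Theta,x,x')$ such that the brackets of $V_i,V_j$ span $\mathbb W_{(x_i,x_j)}$ whenever $R(\Theta,x_i,x_j)\ne0$.

**Step 1: one good pair suffices.** Let $X\in\mathcal U$ and suppose $R(\Theta,x_i,x_j)\ne0$. We claim that $\Theta\in\mathcal O_X$.

Near $\Theta$, consider all combinations of iterated brackets of $V_1,\dots,V_N$ with analytic coefficients. This family is closed under brackets, and it contains every constant field $E\in\mathbb W_{(x_i,x_j)}$. Since $[E,V]=\partial_EV$, it contains all iterated derivatives of each $V_l$ in these directions.

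These directions include all changes of $\vartheta$. They also include $(\xi\tilde x_i^{\mathsf T},0)$, which changes $W\tilde x_l$ by $\langle\tilde x_i,\tilde x_l\rangle\xi$. After subtracting $\vartheta$-components, the span of the brackets at $\Theta$ therefore contains

$$
\big(\partial^\beta G_z(W\tilde x_l,\vartheta)\,\tilde x_l^{\mathsf T},\ 0\big)
$$

for every multi-index $\beta$ in $(z,\vartheta)$.

A vector $\mu$ orthogonal to all these $\partial^\beta G_z$ satisfies $\langle\mu,G_z\rangle\equiv0$ by analyticity. Then $G_{zz}\mu\equiv0$, so $\mu=0$. The brackets thus span all $(\xi\tilde x_l^{\mathsf T},0)$, which proves the claim.

**Step 2: part (i).** The set $\mathcal O_X$ is open by semicontinuity of rank. For almost every $X$ we have $R(\cdot,x_1,x_2)\not\equiv0$, so Step 1 shows that the complement $S_X$ of $\mathcal O_X$ is null. The fields $V_i$ are invariant under translation by $\mathbb W_X^\perp$. Hence

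$$
\mathcal O_X=(\mathcal O_X\cap\mathbb W_X)+\mathbb W_X^\perp , \tag{9}
$$

and $\mathcal O_X$ has full measure in every slice.

**Step 3: there are no walls.** Let $N\ge3$. The set

$$
\mathcal S=\{(\Theta,X):X\in\mathcal U,\ \Theta\in S_X\}
$$

is defined by the vanishing of minors, so it is analytic. It is null by Step 2.

Suppose it contains a hypersurface. By Step 1, every $R(\Theta,x_i,x_j)$ with $i\neq j$ vanishes on that hypersurface. Since $N\ge3$, each input is omitted by some pair. Lemma 8 shows that the hypersurface is locally invariant under translation of every input. It therefore contains a product $Z\times B$, with $Z\subset\mathbb R^P$ a hypersurface and $B\subset\mathcal U$ open.

For almost every $X\in B$, the set $S_X$ is null and contains $Z$. By Nagano's theorem it is invariant under the flow of $V_1$. So $V_1$ is tangent to $Z$, since otherwise its flow would sweep $Z$ through an open set. Thus $\nabla_\Theta f(x_1;\cdot)$ is tangent to $Z$ for a positive-measure set of $x_1$, and by analyticity for all $x_1$. This contradicts Proposition 6(c).

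Hence $\mathcal S$ is a countable union of submanifolds of codimension at least two. Apply Sard's theorem to their projections onto $X$. For almost every $X$, the closed set $S_X$ is then a countable union of submanifolds of codimension at least two in $\mathbb R^P$. Such a set has connected complement. By (9), $\mathcal O_X\cap\mathbb L$ is connected for every slice $\mathbb L$.

**Step 4: part (ii).** Let $\Theta_0,\Theta_*\in\mathcal O_X\cap\mathbb L$. The Chow–Rashevskii theorem gives a composition of flows $\Phi$, starting at $\Theta_0$, with $\Phi(t^*)=\Theta_*$ and $D\Phi(t^*)$ onto. This proves the first assertion.

Choose a continuous right inverse $\psi$ of $\Phi$ on a small closed ball in $\mathbb L$ centered at $\Theta_*$. Let $\Phi_M$ replace each flow of duration $t_k$ by $M$ Euler steps of size $t_k/M$. It takes values in $\mathbb L$, and $\Phi_M\circ\psi$ converges uniformly to the identity on the ball.

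For large $M$, the map $\Theta\mapsto\Theta_*+\Theta-\Phi_M(\psi(\Theta))$ sends the ball into itself. At a Brouwer fixed point, $\Phi_M(\psi(\Theta))=\Theta_*$. The Euler steps have the form (3), with coefficients $O(1/M)$. ∎

### D.2 Proof of Corollary 2

For (a), $C$ is constant along the integral curves of the $V_i$. Applying the Chow–Rashevskii theorem to small balls in slices gives $\nabla C\perp\mathbb W_X$ at the points of $\mathcal O_X$ in its domain. By density and continuity this holds throughout the domain.

Part (b) follows from Theorem 1(ii), the density of $\mathcal O_X\cap\mathbb L$ in $\mathbb L$, and the continuity of $f$. ∎

### D.3 Proof of Theorem 3

Take $X$ such that Theorem 1 holds for both $X$ and $X'=(x_1,x_2,x_3)$. The negative gradient of the logistic loss at $(x_i,y)$ is

$$
\frac{y}{1+e^{yf(x_i;\Theta)}}\,V_i ,
$$

a positive multiple of $yV_i$. Let $\mathcal R$ be the set reachable from $\Theta_0$ by finitely many forward integral curves of these fields. Repeating an example $\lfloor t/\eta\rfloor$ times approximates its flow for time $t$ as $\eta\to0$. So it suffices to prove that the closure $\mathcal A$ of $\mathcal R$ equals $\mathbb L$.

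By the theorems of Nagano and Krener, $\mathcal R$ has dense interior in $\mathcal A$, with interior taken in $\mathbb L$. Since $\mathcal O_{X'}\cap\mathbb L$ is dense in $\mathbb L$, the set $\mathcal R\cap\mathcal O_{X'}$ is dense in $\mathcal A$. Both signs of $V_1,V_2,V_3$ are available, so Theorem 1 gives $\Theta+\mathbb W_{X'}\subset\mathcal A$ for each $\Theta$ in this set. Taking limits,

$$
\mathcal A+\mathbb W_{X'}=\mathcal A . \tag{10}
$$

Given $\Theta\in\mathcal A$, obtain $\bar\Theta$ by negating the weights and bias of the output neuron. This changes only $\vartheta$, so $\bar\Theta\in\mathcal A$. It negates $G_z$, so $V_i(\bar\Theta)+V_i(\Theta)\in\mathbb W_{X'}$.

Since $\mathcal A$ is forward invariant under $y_iV_i$, the point $\bar\Theta+ty_iV_i(\bar\Theta)$ is within $o(t)$ of $\mathcal A$. By (10), so is $\Theta-ty_iV_i(\Theta)$. Nagumo's theorem shows that $\mathcal A$ is also forward invariant under $-y_iV_i$. By Theorem 1(ii), $\mathcal A$ contains $\mathcal O_X\cap\mathbb L$, and hence equals $\mathbb L$. ∎

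### D.4 Proof of Theorem 4

For each $T$, the coefficients $\alpha$ have a positive joint density on $\mathbb R^{NT}$. Let $A\subset\mathbb L$ have positive measure. By Theorem 1 and Sard's theorem, some density point of $A$ is the image of a regular point of $\alpha\mapsto\Theta_T\in\mathbb L$, for some $T$. The preimage of $A$ then has positive measure, and so positive probability.

Consequently every nonzero finite stationary measure that is absolutely continuous on $\mathbb L$ charges every set of positive measure. If two distinct stationary distributions were absolutely continuous, the positive and negative parts of their difference would be two such measures. They are mutually singular, a contradiction. ∎

## Appendix E. Proof of Theorem 7

The upper bound is immediate. For the lower bound we use two results.

- **Ax [18].** If analytic functions $z_1,\dots,z_k$ of $s\in\mathbb R^d$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(z,e^z)$ has transcendence degree at least $k+\operatorname{rank}(\partial z/\partial s)$ over $\mathbb R$. Adjoining the coordinates of $s$ raises this to at least $k+d$.
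- **Rado [24], defect form.** The largest rank obtained by choosing one vector from each of the nonempty sets $A_1,\dots,A_K$ is $\min_I\big(\dim\operatorname{span}\bigcup_{i\in I}A_i+K-|I|\big)$.

Here $\tau'=\pi(\tau)$, where $\pi$ is quadratic with leading coefficient $-1$. With $\phi_v=\tau(z_v)$, backpropagation reads

$$
\delta_{\rm out}=1,\qquad \delta_v=\pi(\phi_v)\beta_v,\qquad \beta_v=\sum_{u:\,v\to u}w_{uv}\delta_u .
$$

Introduce an indeterminate $\phi_{v,t,i}$ for the output of each hidden neuron $v$ at time $t<T$ on input $x_i$. The weights, the pre-activations and the entries of $\partial\Theta_T/\partial\alpha$ become polynomials in $\phi$ and $s=(\Theta_0,X,\alpha)$. At $\alpha=0$ we have $\Theta_t=\Theta_0$, and descending induction shows that each $\beta_v$ is a nonzero polynomial.

**Step 1: the polynomials $z_{v,t,i}$ are linearly independent modulo constants.** Suppose $\sum q_{v,t,i}z_{v,t,i}$ is constant, and let $t$ be the latest time with a nonzero coefficient. At $\alpha=0$, the coefficient of $\phi_{v,t,i}$ is $\sum_uq_{u,t,i}w_{uv}$, summed over hidden $u$ with $v\to u$. Hence $q_{u,t,i}=0$ for all $u$ outside node $0$.

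If $t=0$, what remains is $\sum q_{v,0,i}\langle w_v,\tilde x_i\rangle$, which is not constant. If $t>0$, the coefficient of $\alpha_{t-1,1}$ is

$$
\sum_{v\in\text{node }0}\pi(\phi_{v,t-1,1})\,\beta_{v,t-1,1}\sum_iq_{v,t,i}\langle\tilde x_1,\tilde x_i\rangle .
$$

Each $\phi_{v,t-1,1}$ with $v$ in node $0$ occurs only in its own factor $\pi$. So every inner sum vanishes identically in $X$. This forces all $q_{v,t,i}=0$, a contradiction.

**Step 2: the true outputs are algebraically independent over $\mathbb R(s)$.** Order them by time and then by node, and assume the claim for the first $k-1$. The first $k$ pre-activations are polynomials in these outputs and $s$. By Step 1 they are linearly independent modulo constants as functions of $s$. The field $\mathbb R(s,z,e^z)$ that they generate is algebraic over the field generated by $s$ and the first $k$ outputs. Ax's theorem gives the claim for $k$.

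It follows that a minor of the Jacobian vanishes identically in $s$ only if it is the zero polynomial in $(s,\phi)$. To bound the generic rank from below, we may therefore set $\alpha=0$ and choose all $\phi_{v,t,i}$ freely.

**Step 3: the rank with free outputs.** Fix generic $\Theta_0$ and $X$. Column $(t,i)$ is now the backpropagated gradient $g_i(\phi)$, with a separate vector $\phi$ for each column. We claim that the values of $g_i$ span $\mathbb W_{(x_i)}$.

Suppose a direction with components $(\dot w,\dot b)$ is orthogonal to all of them. Then $\sum_u\delta_um_u\equiv0$ in $\phi$, where

$$
m_u=\langle\dot w_u,\tilde x_i\rangle\ \text{ in node }0,\qquad m_u=\dot b_u+\sum_{v\to u}\dot w_{uv}\phi_v\ \text{ elsewhere}.
$$

If some $m_u$ is nonzero, choose such a $u$ in the earliest possible node. It cannot be the output, because $\delta_{\rm out}=1$. The coefficient of $\phi_u^2$ is then $-\beta_um_u\ne0$, a contradiction. So all $m_u$ vanish, which proves the claim.

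A set of columns involving $r$ distinct inputs has at most $rT$ members. Their possible values span a space of dimension $d(r)$, where $d(0)=0$ and $d(r)=p+H\min(r,n+1)$ for $r\ge1$. By Rado's theorem the largest rank is

$$
\min_{0\le r\le N}\big(d(r)+T(N-r)\big).
$$

This expression is concave in $r$, so its minimum occurs at $r=0$ or $r=N$. It equals $\min(NT,P_X)$. ∎
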